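# Channel Capacity Determines the Sample Complexity of Adherence-Aware Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A human decision-maker (HDM) accepts a recommended action with an unknown probability $\theta$ and otherwise follows a baseline law. Adherence-aware Q-learning is known to converge in this setting. In this letter, we determine how fast. Let $I$ be the Shannon capacity of the HDM, viewed as a channel from recommended to implemented actions, and let $H$ be the effective horizon. We prove that order $H^3(HI+\log(|\mathcal X||\mathcal U|))/\varepsilon^2$ updates per state–action pair give accuracy $\varepsilon\le\sqrt H$. This holds with unknown $\theta$, randomized baselines, and history-dependent recommendations. On large state spaces, we prove a matching lower bound for every choice of update order and learning rates made in advance. Its constant depends only on the largest baseline probability.

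## I. Introduction

Advice from an algorithm affects a system only when a person acts on it. Grand-Clément and Pauphilet [2] model this by a Markov decision process (MDP) in which a human decision-maker (HDM) accepts each recommendation with probability $\theta$. They show that the best advice can differ from the best decision. Faros, Dave, and Malikopoulos [1] learn such advice with a Q-learning rule that estimates $\theta$ online. Their main theorem states almost sure convergence for a deterministic baseline law. It gives no rate, and they leave randomized baselines open.

Two bodies of work bear on this rule. *(1) Learning under partial adherence:* For known $\theta$, the recursion appears in exploration-conscious learning [3], [4], and Shani et al. [3] prove its asymptotic convergence for any baseline. Chen et al. [5] give finite-sample guarantees for model-based methods in an episodic variant. *(2) Rates for ordinary Q-learning:* Up to logarithms, Li et al. [6] show that Q-learning needs $H^4/\varepsilon^2$ samples per pair, whereas policy evaluation needs $H^3/\varepsilon^2$. Peng [7], [8] obtains these rates on one trajectory of a fixed behavior law, with short transients. The quartic lower bounds in [6], [7] concern particular families of learning rates. Model-based and variance-reduced methods attain the cubic rate [9], [10].

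These results describe the endpoints $\theta=1$ and $\theta=0$. Reducing the problem to an ordinary MDP [2], [3] and applying [6] gives $H^4/\varepsilon^2$ for every $\theta>0$. We know of no finite-sample analysis that captures the effect of adherence, or of the baseline, on the recursion of [1].

In this letter, we show that both effects are captured by the capacity $I$ of the channel from recommended to implemented actions. We contribute (1) a finite-time error bound in terms of $I$, with unknown $\theta$ and an arbitrary baseline (Theorem 1); (2) learning rates that turn it into a sample complexity with no extraneous logarithms, under any recommendation strategy (Theorem 2); and (3) a matching lower bound for all predetermined schedules, including asynchronous and pair-dependent ones (Theorem 3). For example, with two actions the cubic rate persists up to $\theta\approx1/H$ under a deterministic baseline, and up to $\theta\approx1/\sqrt H$ under a uniform one.

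Several ingredients come from earlier work. Bounding selection bias by information is due to Russo and Zou [12]. The exponential certainty equivalent comes from risk-sensitive control [13], monotone comparison from [11], and the balancing of accumulated learning rates from [14]. The quadratic correction in Lemma 3 is a form of the total-variance argument of [9], and a similar certificate appears in [7]. Our lower bound uses tied actions, as in [6], and a backward particle, as in [7], [8].

Section II describes the model and computes the capacity. Section III presents the algorithm and proves the bounds. Section IV works out two examples, and Section V discusses what remains open.

## II. Modeling Framework

### A. Problem Formulation

Let $(\mathcal X,\mathcal U,P,R,\lambda)$ be a finite MDP with $|\mathcal U|\ge2$ and $\lambda\in(0,1)$. We write $H=1/(1-\lambda)$ and denote state–action pairs by $z=(x,u)$. In state $X_t$, the HDM receives a recommendation $U^{\rm r}_t$, which may depend on the whole history. With probability $\theta$, independently of the past, the implemented action $U_t$ is $U^{\rm r}_t$. Otherwise it is drawn from the baseline law $g^{\rm b}(\cdot|X_t)$.

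**Assumption 1.** The kernel $P$ and the level $\theta$ are unknown. The baseline law is known and may be randomized.

**Assumption 2.** The rewards satisfy $|R|\le1$, and the deterministic initial table satisfies $\|Q_0\|\le H$.

Here $\|\cdot\|$ is the maximum norm. Throughout, $C$ denotes a universal constant whose value may change between lines. For a table $q$, define
$$M_\theta q(x)=\theta\max_u q(x,u)+(1-\theta)\sum_u g^{\rm b}(u|x)q(x,u).$$
This map is monotone and sublinear in $q$, commutes with adding constants, and is nondecreasing in $\theta$. The optimal Q-function is the unique solution of
$$Q^*(z)=R(z)+\lambda\sum_{x'}P(x'|z)V^*(x'),\qquad V^*=M_\theta Q^*.$$
It satisfies $\|Q^*\|\le H$, and recommending a maximizer of $Q^*(x,\cdot)$ is optimal [2], [3].

**Problem 1.** Determine how many updates adherence-aware Q-learning needs to reach $\|Q-Q^*\|\le\varepsilon$.

### B. Preliminary Results

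Fix $x$ and write $g=g^{\rm b}(\cdot|x)$. Recommending $a$ produces an action with law $\rho_a=\theta\delta_a+(1-\theta)g$, so $M_\theta q(x)=\max_a\sum_u\rho_a(u)q(x,u)$.

Let $I_\theta(x)$ be the capacity, in nats, of the channel $a\mapsto\rho_a$. This is the largest mutual information between its input and output. By the redundancy–capacity theorem [15, Ch. 13],
$$I_\theta(x)=\min_\nu\max_a \mathrm{KL}(\rho_a\|\nu).\tag{1}$$
We set $I_\theta=\max_xI_\theta(x)$ and write $I$ for its value at the true adherence level.

Let $G_k$ be the sum of the $k$ smallest entries of $g$. Put $F_x(0)=0$ and, for $y>0$,
$$F_x(y)=\max_{1\le k<|\mathcal U|}\frac{y^2\log(1+k)}{y+G_k}.$$
Let $k^*$ be the largest $k\in\{1,\dots,|\mathcal U|-1\}$ with $G_k\le\theta$, or $k^*=1$ if there is none.

**Lemma 1.** *For $\theta\in(0,1]$,*
$$\frac{F_x(\theta)}{16}\le I_\theta(x)\le\frac{8\theta^2\log(1+k^*)}{\theta+G_{k^*}}\le8F_x(\theta).$$

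*Proof.* For the first inequality, let $S$ consist of the $k$ least likely actions. Take the input uniform on $S$ and one further action, and let $\nu$ be the output law. Then $\nu(S)\le\theta+G_k$. For $a\in S$, we have $\rho_a(a)-\nu(a)=d:=\theta k/(k+1)\ge\theta/2$.

The function $\psi(y)=(1+y)\log(1+y)-y$ is nonnegative, and $\psi(y)\ge\frac y2\log(1+y)$ for $y\ge0$. Hence
$$\mathrm{KL}(\rho_a\|\nu)=\sum_u\nu(u)\,\psi\Big(\frac{\rho_a(u)}{\nu(u)}-1\Big)\ge\frac d2\log\Big(1+\frac d{\nu(a)}\Big).$$
Averaging over $a$, applying Jensen's inequality, and then using concavity of the logarithm gives
$$I_\theta(x)\ge\frac\theta8\log\Big(1+\frac{k\theta}{2(\theta+G_k)}\Big)\ge\frac{\theta^2\log(1+k)}{16(\theta+G_k)}.$$

For the second inequality, we use (1). If $G_1>\theta$, take $\nu=g$. The $\chi^2$ bound gives $\mathrm{KL}(\rho_a\|g)\le\theta^2/G_1\le2\theta^2/(\theta+G_1)$, which suffices.

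Otherwise, put $k=k^*$ and $\nu=(1-\theta/2)g+(\theta/2)\nu'$, where $\nu'$ is uniform on the $k+1$ least likely actions. Any remaining action has $g(a)>\theta/(k+1)$ by the maximality of $k$. Thus $\nu(a)\ge\theta/(2k+2)$ for all $a$. Since $\rho_a\le\nu+\theta\delta_a$,
$$\mathrm{KL}(\rho_a\|\nu)\le(\nu(a)+\theta)\log\Big(1+\frac\theta{\nu(a)}\Big)\le\theta+\theta\log(2k+3)\le4\theta\log(1+k).$$
The claim follows because $G_k\le\theta$. ∎

## III. Q-Learning Approach

We first estimate $\theta$. Let $g_0=\min_{x,u}g^{\rm b}(u|x)\le1/2$, and call step $t$ a *probe* if $g^{\rm b}(U_t^{\rm r}|X_t)=g_0$. At a probe, $U_t=U_t^{\rm r}$ with probability $\rho_0=\theta+(1-\theta)g_0$.

Let $\bar Y$ be the fraction of probes so far at which this occurred. We define $\theta_t$ as the projection of $(\bar Y-g_0)/(1-g_0)$ onto $[0,1]$, with $\theta_t=0$ before the first probe. For a deterministic baseline, this is the estimator of [1] restricted to recommendations that differ from the baseline action. The other steps carry no information about $\theta$.

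Put $v_0=(1-\theta)\rho_0$. We call $\theta_t$ *$s$-accurate* if $|\theta_t-\theta|\le\sqrt{v_0s}+s$.

**Lemma 2.** *Let $n>0$ and $s=4\log(2/\delta)/n$. With probability at least $1-\delta$, every estimate based on at least $n$ probes is $s$-accurate.*

*Proof.* The outcomes of successive probes are i.i.d. Bernoulli$(\rho_0)$; extend the sequence if it is finite. Their sample means form a reverse martingale. By Doob's inequality, Bernstein's bound [16] for $\lceil n\rceil$ samples therefore holds simultaneously for all larger sample sizes. With $L=\log(2/\delta)$, it reads
$$|\bar Y-\rho_0|\le\sqrt{2\rho_0(1-\rho_0)L/n}+L/n.$$
Divide by $1-g_0\ge1/2$ and use $1-\rho_0=(1-\theta)(1-g_0)$. ∎

The update rule is that of [1]:
$$Q_{t+1}(z)=(1-\alpha)Q_t(z)+\alpha\big[R(z)+\lambda M_{\theta_t}Q_t(X')\big],\qquad\alpha\in[0,1].\tag{2}$$
It preserves $\|Q_t\|\le H$. On a trajectory, $z=(X_t,U_t)$ and $X'=X_{t+1}$.

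To cover simulators as well, we allow any set of pairs, possibly empty, to be updated at step $t$. The history $\mathcal F_t$ includes this set and $\theta_t$. Each updated pair $z$ receives its own next state $X'$, whose conditional law given $\mathcal F_t$ is $P(\cdot|z)$.

**Definition 1.** Weights $h_z\ge1$ are *admissible* if $M_\theta(1/h)(x)\le2/H$ for all $x$. The *progress* $p_t(z)$ is the sum of the learning rates applied to $z$ before step $t$, divided by $h_z$. Let $m_t=\min_zp_t(z)$, and fix a tolerance $\zeta\in[0,1/H]$.

- An update of $z$ at step $t$ is *paced* if $p_t(z)\le m_t+\zeta$.
- A time $\tau$ is *at level* $p$ if $m_t\le p$ for all $t<\tau$ and $m_\tau\ge p-\zeta$.

The choice $h\equiv H$ is always admissible. For a deterministic baseline, we may also take $h_z=H$ on baseline pairs and
$$h_z=\kappa:=1+\theta(H-1)$$
on the others, since $\theta H\le\kappa\le H$. Any number in $[\kappa,H]$ can replace $\kappa$. By Lemma 2 with $s=1/H$, order $H\log(2/\delta)$ preliminary probes give one within a constant factor of $\kappa$.

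> **Algorithm 1: Paced adherence-aware Q-learning**
>
> **Parameters:** admissible weights $h_z\le H$ and $\zeta\in[0,1/H]$.
>
> **For** stage $k=1,2,\dots$:
> 1. Wait until $H2^k$ probes have occurred in total. Skip this wait if $\theta$ is known and used in (2).
> 2. Reset all progress counters to zero, keeping the table $Q$.
> 3. While $m_t<21$, recommend any action and observe $z=(X_t,U_t)$. If $p_t(z)\le m_t+\zeta$, apply (2) with $\alpha=2^{-k}$.

Pacing only selects the learning rates in (2). It places no restriction on the recommendations, which may, for instance, be $\epsilon$-greedy.

### A. Proof of the Convergence Rate

In this subsection, the $j$th update of $z$ uses a deterministic rate $\alpha_j(z)\in(0,\bar\alpha]$, where $\bar\alpha\le1$ and $\sum_j\alpha_j(z)=\infty$. The weights are admissible. We write
$$\Lambda=HI+\log\frac{2|\mathcal X||\mathcal U|}{\delta},\qquad B=2\zeta\max_zh_z+\bar\alpha .$$

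We first measure the error against a concave function of $Q^*$. Its curvature absorbs both the transition noise and the error in $\theta_t$.

**Lemma 3.** *Let $\sigma\in\{-1,1\}$, $0<\gamma\le1/(2H)$, and $\phi(y)=y-\gamma y^2$. Define*
$$e_t=\sigma Q_t-\phi(\sigma Q^*),\qquad \xi(z,x')=\sigma R(z)+\lambda\phi(\sigma V^*(x'))-\phi(\sigma Q^*(z))-\gamma H.$$
*Then*
$$\sum_{x'}P(x'|z)e^{r\xi(z,x')}\le1\qquad\text{for }0\le r\le\gamma/4.\tag{3}$$
*If $\theta_t$ is $s$-accurate, then with $c_0=\gamma H+3s/\gamma$, the update (2) satisfies*
$$e_{t+1}(z)\le(1-\alpha)e_t(z)+\alpha\big[c_0+\xi(z,X')+\lambda M_{\theta_t}e_t(X')\big].\tag{4}$$

*Proof.* On $[-H,H]$, the function $\phi$ is nondecreasing and 2-Lipschitz. Let $m$ and $w$ be the mean and variance of $V^*(X')$, and put $Y=\lambda\phi(\sigma V^*(X'))$. Then
$$\mathbb EY=\lambda\phi(\sigma m)-\lambda\gamma w,\qquad \mathrm{Var}\,Y\le4\lambda^2w,\qquad r|Y-\mathbb EY|\le1.$$
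Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\log\mathbb Ee^{rY}\le r\mathbb EY+r^2\mathrm{Var}\,Y\le r\lambda\phi(\sigma m).$$
Also $Q^*(z)=(1-\lambda)HR(z)+\lambda m$, so convexity gives $Q^*(z)^2\le H+\lambda m^2$. Therefore $\sigma R(z)+\lambda\phi(\sigma m)\le\phi(\sigma Q^*(z))+\gamma H$, which proves (3).

For (4), fix $x$ and a maximizer $u^*$ of $Q^*(x,\cdot)$. Define
$$A(y)=y\,\phi(\sigma Q^*(x,u^*))+(1-y)\sum_ug^{\rm b}(u|x)\phi(\sigma Q^*(x,u)).$$
For either sign,
$$\sigma\max_uQ_t(x,u)\le\phi(\sigma Q^*(x,u^*))+\max_ue_t(x,u).$$
For $\sigma=1$ this uses the monotonicity of $\phi$, and for $\sigma=-1$ it follows by evaluating at $u^*$. Thus $\sigma M_{\theta_t}Q_t(x)\le A(\theta_t)+M_{\theta_t}e_t(x)$.

Let $G=Q^*(x,u^*)-\sum_ug^{\rm b}(u|x)Q^*(x,u)\in[0,2H]$. For $U\sim\rho_{u^*}$, the variable $Q^*(x,U)$ has mean $V^*(x)$. Its variance is at least $\theta(1-\theta)G^2+(1-\theta)g_0G^2\ge v_0G^2$. Hence $A(\theta)\le\phi(\sigma V^*(x))-\gamma v_0G^2$. Moreover,
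$$A(\theta_t)-A(\theta)\le2G(\sqrt{v_0s}+s)\le\gamma v_0G^2+3s/\gamma .$$
Adding the last two bounds and substituting into (2) proves (4). ∎

Next, we solve the recursion (4) at the level of exponential moments. Put $\beta=\gamma/(4\bar\alpha)$ and
$$\Psi(Y)=\beta^{-1}\log\mathbb Ee^{\beta Y}.$$
This functional is monotone, commutes with adding constants, and is convex by Hölder's inequality. In particular, $\Psi(\lambda Y)\le\lambda\Psi(Y)$.

**Lemma 4.** *Suppose that, almost surely, all updates are paced and every pair is updated infinitely often. Let $\vartheta\in[0,1]$ satisfy $M_\vartheta(1/h)\le9/(2H)$. Let $w_0\equiv D\ge0$, and let the updated entries follow*
$$w_{t+1}(z)=(1-\alpha)w_t(z)+\alpha\big[c_0+\xi(z,X')+\lambda M_\vartheta w_t(X')\big].$$
*If a finite stopping time $\tau$ is almost surely at level $p\ge0$, then*
$$\Psi(w_\tau(z))\le2De^{-p/10}+Hc_1,\qquad c_1=c_0+(B+I_\vartheta)/\beta .$$
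*If the updated sets and $\tau$ are deterministic, $B$ may be replaced by $0$.*

*Proof.* The process $w$ is uniformly bounded, because $\xi$ is bounded and $\lambda<1$. So there is a least $d\ge0$ such that
$$\Psi(\lambda M_\vartheta w_\tau(x))\le d+De^{-p/10}\tag{5}$$
for all $x$, all $p\ge0$, and all finite stopping times $\tau$ at level $p$. We will show that $d\le\lambda(d+c_1)$.

*Step 1: a fixed number of updates.* Fix $z$. Let $\tau_j$ be the step of its $j$th update. Let $y_j$ and $\bar p_j$ be its entry in $w$ and its progress after that update, with $y_0=D$ and $\bar p_0=0$. The numbers $\bar p_j$ are deterministic, and pacing implies that $\tau_j$ is at level $\bar p_{j-1}$.

The state $X'$ drawn at $\tau_j$ is independent of $\mathcal F_{\tau_j}$. Condition on $X'=x'$, and apply convexity of $\Psi$ and (5). Then average over $x'$, using (3) with $r=\beta\alpha_j$. This gives
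$$\Psi(y_j)\le(1-\alpha_j)\Psi(y_{j-1})+\alpha_j\big(c_0+d+De^{-\bar p_{j-1}/10}\big).$$
Put $\omega_z=1+1/(5h_z)$. Since $\omega_z\le2$, we have $(1-\alpha)\omega_z+\alpha\le\omega_ze^{-\alpha/(10h_z)}$. Induction on $j$ yields
$$\Psi(y_j)\le c_0+d+D\omega_ze^{-\bar p_j/10}.\tag{6}$$

*Step 2: a random number of updates.* Let $\tau$ be at level $p$, and let $J$ count the updates of $z$ before $\tau$. Define
$$j_0=\min\{j:\bar p_j\ge p-\zeta\},\qquad j_1=\min\{j:\bar p_j>p+\zeta\}.$$
Definition 1 gives $j_0\le J\le j_1$ and $\sum_{j_0<j\le j_1}\alpha_j\le B$.

Set $\ell(z)=c_0+d+D\omega_ze^{-(p-\zeta)/10}$ and $f_j=e^{\beta(y_j-\ell(z))}$. By (6), $\mathbb Ef_{j_0}\le1$. Convexity of the exponential and (3) give
$$\mathbb E[f_j|\mathcal F_{\tau_j}]\le f_{j-1}+\alpha_j\sum_{x'}P(x'|z)\,e^{\beta\alpha_j\xi(z,x')}\,e^{\beta(c_0+\lambda M_\vartheta w_{\tau_j}(x')-\ell(z))}.$$
For $j>j_0$, the last sum is nonnegative and has expectation at most one, by (3) and (5). Since $\{J\ge j\}=\{\tau_j<\tau\}\in\mathcal F_{\tau_j}$,
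$$\mathbb Ef_J=\mathbb Ef_{j_0}+\sum_{j_0<j\le j_1}\mathbb E\big[(f_j-f_{j-1})\mathbb 1\{J\ge j\}\big]\le1+B.$$
Consequently,
$$\Psi(w_\tau(z))\le\ell(z)+B/\beta.\tag{7}$$
In the deterministic case, restrict (5) to deterministic times. Then $J$ is deterministic, and (6) gives (7) with $B=0$.

*Step 3: the cost of maximizing.* Fix $x$, and let $\nu$ attain (1) at adherence level $\vartheta$. The Gibbs inequality states that
$$\sum_u\rho(u)y(u)\le\mathrm{KL}(\rho\|\nu)+\log\sum_u\nu(u)e^{y(u)}.$$
Together with sublinearity of $M_\vartheta$, it gives
$$M_\vartheta w_\tau(x)\le M_\vartheta\ell(x)+\frac{I_\vartheta}\beta+\frac1\beta\log\sum_u\nu(u)e^{\beta(w_\tau-\ell)(x,u)} .$$
By (7), therefore,
$$\Psi(\lambda M_\vartheta w_\tau(x))\le\lambda(d+c_1)+\lambda e^{\zeta/10}M_\vartheta\omega(x)\,De^{-p/10}.$$
We have $\lambda\le e^{-1/H}$, $\zeta\le1/H$, and $M_\vartheta\omega\le1+9/(10H)$. The coefficient of $De^{-p/10}$ is thus at most one.

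Minimality of $d$ gives $d\le\lambda(d+c_1)$, that is, $d+c_1\le Hc_1$. Substituting into (7) and using $\omega_ze^{\zeta/10}\le2$ finishes the proof. ∎

**Theorem 1.** *Fix $p,s\ge0$, $\delta\in(0,1)$, and a stopping time $T$. Let $\mathcal E$ be the event that $T<\infty$ and*

1. *every update before $T$ is paced;*
2. *$T$ is at level $p$;*
3. *every update before $T$ uses an $s$-accurate $\theta_t$.*

*With probability at least $1-\delta$, either $\mathcal E$ fails or*
$$\|Q_T-Q^*\|\le2e^{-p/10}\|Q_0-Q^*\|+CH\sqrt{\bar\alpha(\Lambda+HB)+Hs}.\tag{8}$$
*If the updated sets and $T$ are deterministic, $B$ may be replaced by $0$.*

*Proof.* Let $\Xi$ be the quantity under the square root. If $\Xi>1$, the bound is trivial. Otherwise $s\le1/H$, and we choose
$$\gamma=\frac{\sqrt\Xi}{2H},\qquad\vartheta=\min\big\{1,\ \theta+\sqrt{\rho_0/H}+1/H\big\}.$$
Every $s$-accurate estimate is at most $\vartheta$.

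We need two properties of $\vartheta$. First, admissibility gives $\rho_0\max_u1/h_{(x,u)}\le2/H$. Since $\vartheta-\theta\le\rho_0/2+3/(2H)$ and $h\ge1$, it follows that $M_\vartheta(1/h)\le9/(2H)$.

Second, $\vartheta\le4\max\{\theta,1/H,\sqrt{g_0/H}\}$. The function $F_x$ is nondecreasing and satisfies $F_x(4y)\le16F_x(y)$. At $y=1/H$ and at $y=\sqrt{g_0/H}$, it is at most $(\log|\mathcal U|)/H$. Lemma 1 therefore gives $HI_\vartheta\le C\Lambda$.

We may assume that $T$ is bounded, by proving the claim for $\min\{T,n\}$ and letting $n\to\infty$. Let $T'$ be the earliest of $T$, the first step with an unpaced update, and the first step with $m_t>p$.

Modify the run from step $T'$ onward by always updating the first pair of least progress, using fresh samples. The modified run satisfies the hypotheses of Lemma 4. The time $\tau=\min\{t\ge T':m_t\ge p-\zeta\}$ is finite and at level $p$. On $\mathcal E$, we have $\tau=T'=T$.

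Fix $\sigma$ and take $D=\|Q_0-Q^*\|+\gamma H^2\ge e_0$. On $\mathcal E$, inequality (4) and monotonicity give
$$\sigma(Q_T-Q^*)\le e_T\le w_\tau.$$
Apply Lemma 4, Markov's inequality for $e^{\beta w_\tau(z)}$, and a union bound over $z$ and $\sigma$. Outside an event of probability $\delta$,
$$w_\tau(z)\le2De^{-p/10}+Hc_1+\frac1\beta\log\frac{2|\mathcal X||\mathcal U|}\delta\le2e^{-p/10}\|Q_0-Q^*\|+3\gamma H^2+\frac{C\,\Xi}\gamma .$$
Our choice of $\gamma$ gives (8). ∎

### B. Sample Complexity

**Theorem 2.** *Run Algorithm 1 with any recommendation strategy, and let $Q^{(K)}$ be the table at the end of stage $K$. By then, each pair $z$ has been updated at most $46h_z2^K$ times. With probability at least $1-\delta$, either stage $K$ is never completed or*
$$\|Q^{(K)}-Q^*\|\le CH\sqrt{2^{-K}\big(\Lambda+H^2\zeta+H2^{-K}\big)}.\tag{9}$$
*If the order of updates is deterministic, the terms $H^2\zeta+H2^{-K}$ may be dropped.*

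*Proof.* In stage $k$, pair $z$ is updated at most $(21+\zeta)h_z2^k+1\le23h_z2^k$ times. Summing gives the count.

Put $\delta_k=\delta2^{k-K-2}$ and $s_k=4\log(2/\delta_k)/(H2^k)$. By Lemma 2, all estimates in stage $k$ are $s_k$-accurate except with probability $\delta_k$. Apply Theorem 1 conditionally on the start of that stage, with $p=21$ and confidence parameter $\delta_k$.

Since $2e^{-2.1}\le1/4$, the errors $\varepsilon_k=\|Q^{(k)}-Q^*\|$ satisfy
$$\varepsilon_k\le\frac{\varepsilon_{k-1}}4+CH\sqrt{2^{-k}\big(\Lambda+K-k+H^2\zeta+H2^{-k}\big)}$$
for all completed stages $k\le K$, except with probability $2\sum_k\delta_k\le\delta$.

Unroll this recursion. We have $\varepsilon_0\le2H$, and the series $\sum_i4^{-i}2^{i}\sqrt{1+i}$ converges. This proves (9). For a deterministic order, delete the steps without updates and use $B=0$. ∎

The choices $h\equiv H$ and $\zeta=H^{-2}$ require no knowledge of $\theta$. For $\varepsilon\le\sqrt H$, they give accuracy $\varepsilon$ with probability $1-\delta$ after
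$$\frac{CH^3}{\varepsilon^2}\Big(HI+\log\frac{2|\mathcal X||\mathcal U|}\delta\Big)\tag{10}$$
updates per pair. With a deterministic order, $Ch_zH^2\Lambda/\varepsilon^2$ updates of each pair $z$ suffice for all $\varepsilon\le H$. Integrating over $\delta$ gives the corresponding bound in expectation.

Taking $\delta=K^{-2}$ and applying the Borel–Cantelli lemma also gives an almost sure rate. On runs that complete every stage, the error at the ends of stages is $O(\sqrt{(\log\log n)/n})$ after $n$ updates.

**Remark 1.** Elapsed time depends on exploration. Suppose that every $t_c$ consecutive steps implement each pair $z$ at least $h_zt_c/\Gamma$ times and contain at least $Ht_c/\Gamma$ probes. In stage $k$, the minimum progress then rises by $\zeta$ within $\zeta\Gamma2^k+t_c$ steps, unless the stage ends first. For $\zeta>0$, the first $K$ stages thus take at most $C(\Gamma2^K+Kt_c/\zeta)$ steps.

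Under a stationary recommendation law, no update needs to be skipped.

**Corollary 1.** *Let $\theta>0$. Suppose that $(X_t,U_t^{\rm r},U_t)$ is a Markov chain with mixing time $t_{\rm mix}$, and that every state–recommendation pair has stationary probability at least $\mu$. Let $\Gamma\ge\max\{H,1/\theta\}/\mu$, and let $T$ be even with*
$$T/\log^2T\ge C(H\Gamma^2t_{\rm mix})^2\log(2|\mathcal X||\mathcal U|/\delta).$$
*Apply (2) at every step with $\alpha=20\Gamma(\log T)/T$. With probability at least $1-\delta$,*
$$\|Q_T-Q^*\|\le CH\sqrt{\Lambda\Gamma(\log T)/T}.$$

*Proof.* The stationary probability of implementing $z=(x,u)$ satisfies
$$\mu_z\ge\mu\big[\theta+|\mathcal U|(1-\theta)g^{\rm b}(u|x)\big].$$
Hence the weights $h_z=\Gamma\mu_z\le\Gamma$ are admissible.

For an indicator function, the Poisson equation of the chain has a solution bounded by $2t_{\rm mix}$. Each centered count is therefore within $4t_{\rm mix}$ of a martingale with increments bounded by $4t_{\rm mix}$. By Azuma's maximal inequality, with probability $1-\delta/3$, all pair counts and the probe count stay within
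$$\Delta=Ct_{\rm mix}\sqrt{T\log(2|\mathcal X||\mathcal U|/\delta)}$$
of their stationary means up to time $T$.

Start the progress counters at $T/2$. After $t$ further steps, each lies within $2\alpha\Delta$ of $\alpha t/\Gamma$. Conditions 1 and 2 of Theorem 1 thus hold with $\zeta=4\alpha\Delta$ and $p=10\log T+\zeta/2$.

The assumption on $T$ gives $\zeta\le1/(H\Gamma)$ and $HB\le3$. It also gives at least $\mu T/4$ probes before $T/2$, so Lemma 2 provides condition 3 with $Hs\le C\alpha\Lambda$. Use that lemma and Theorem 1 with confidence parameter $\delta/3$. ∎

For $\theta\ge1/H$, the leading term in the trajectory length is thus $H^3(1+HI)/(\mu\varepsilon^2)$, up to logarithms.

### C. Proof of Tightness

A *fixed schedule* specifies a horizon $T$, the pairs updated at each step, and all their learning rates in $[0,1]$. It may depend on anything except $P$ and $R$. Its samples are independent.

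Throughout this subsection, $\theta_t\equiv\theta$, $Q_0\ge0$, $H\ge2$, and $|\mathcal X|\ge6H|\mathcal U|$. The vectors $g^{\rm b}(\cdot|x)$ are permutations of one another, and $\eta$ is their largest entry. In each state, we order the actions by baseline probability and call the last one *modal*.

The first lemma adapts the standard construction of [9] and applies to every estimator.

**Lemma 5.** *If a fixed schedule samples each modal pair at most $N$ times, then every estimator $\hat Q$ satisfies, on some MDP,*
$$\mathbb E\|\hat Q-Q^*\|\ge\frac{\eta H}{C}\min\Big\{1,\sqrt{H\log|\mathcal X|/N}\Big\}.$$
*For a deterministic baseline, the same holds if $N$ instead bounds the samples of each non-baseline pair, with $\kappa$ replacing $H$ under the root.*

*Proof.* Take two absorbing states with rewards $1$ and $-1$. The other $m=|\mathcal X|-2\ge16$ states have reward zero. In each of them, one designated action exits to an absorbing state with probability $q$, and all other transitions are self-loops. Exits are unbiased except at one marked state, where the good exit has conditional probability $(1+\epsilon)/2$. At unmarked states, $Q^*=0$.

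For the first claim, designate the modal action and take $q=1/H$. The baseline value at the marked state is
$$\frac{\lambda\eta q\epsilon H}{1-\lambda+\lambda\eta q}\ge\frac{\eta\epsilon H}4.$$
For the second, designate a non-baseline action and take $q=1/\kappa$. If that action is always recommended, its Q-value $Q_1$ at the marked state solves $Q_1=\lambda\epsilon H/\kappa+(1-1/\kappa)^2Q_1$. Hence $Q_1\ge\epsilon H/4$.

In both cases, an error below $\eta\epsilon H/8$ identifies the marked state. The law of the data is within KL divergence $Nq\epsilon^2$ of its law when no state is marked. Choose $\epsilon^2=\min\{1,(\log m)/(4Nq)\}$. For a uniformly chosen marked state, Fano's inequality [15] bounds the probability of misidentification below by $1-(Nq\epsilon^2+\log2)/\log m\ge1/2$. ∎

**Lemma 6.** *Let $k,n\ge1$, $r=\lfloor\log_2(k+1)\rfloor$, and $\chi(y)=\frac18\sqrt{r/(r+y)}$. The maximum of $k+1$ independent sums, each of $n$ independent fair signs, has mean at least $n\chi(n)$.*

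*Proof.* Split each sum into $r'=\min\{n,r\}$ blocks of size at least $n/(2r')$. Call a sum good if all its block sums are nonnegative. This has probability at least $1/(k+1)$, so one of the first $k$ sums is good with probability at least $1/2$.

By Khintchine's inequality [16], a sum of $l$ signs has mean absolute value at least $\sqrt{l/2}$. A good sum therefore has conditional mean at least $\sqrt{nr'}/4$. Select the first good sum among the first $k$, or the last sum if there is none. The selected sum has mean at least $\sqrt{nr'}/8\ge n\chi(n)$. ∎

For the capacity term, we hide a long chain of tied decisions among the states. A schedule that averages over long periods cannot carry values along the chain. A schedule that averages over short periods leaves noise for the maximum to select.

**Theorem 3.** *Put $\Lambda_0=HI+\log|\mathcal X|$. There is $c_\eta>0$, depending only on $\eta$, such that the following hold for every fixed schedule.*

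1. *If each modal pair is updated at most $N$ times, where $N\ge H^2\log|\mathcal U|$, then on some MDP*
$$\mathbb E\|Q_T-Q^*\|\ge c_\eta H\min\big\{1,\sqrt{H\Lambda_0/N}\big\}.$$
2. *For a deterministic baseline, part 1 holds for every $N\ge1$. If instead each non-baseline pair is updated at most $N$ times, then on some MDP*
$$\mathbb E\|Q_T-Q^*\|\ge c_\eta H\min\big\{1,\sqrt{\kappa\Lambda_0/N}\big\}.$$

*Proof.* Lemma 5 supplies the term $\log|\mathcal X|$. It remains to obtain the term $HI$, and we may assume $\theta>0$. Let $k=k^*$, and let $S(x)$ consist of the $k$ least likely actions in state $x$. Put
$$\pi=\theta+(1-\theta)G_k,\qquad L=1+\pi(H-1).$$
By Lemma 1 and the definition of $k^*$,
$$I\le\frac{8\theta^2\log(1+k)}\pi,\qquad \frac\theta{k+1}+(1-\theta)g^{\rm b}(u|x)\ge\frac\pi{2(k+1)}\quad\text{for }u\in S(x).\tag{11}$$
The second inequality holds because either $\pi\le2\theta$ or $k=1$.

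If $L<1200/\eta$, then $HI\le8L\log|\mathcal X|$ and Lemma 5 suffices. Assume from now on that $L\ge1200/\eta$. Then $L/2\le\pi H\le L\le H$.

*Step 1: the instance.* Fix absorbing states $o^+$ and $o^-$ with rewards $0$ and $-1$. All other rewards are $-1/2$. An *exit* moves to $o^+$ or $o^-$ according to a fair sign.

Let $n=\lceil H\rceil$. Layer $i\le n$ consists of a state $x_i$ and states $y_{i,u}$ for $u\in S(x_i)$. Draw these states, followed by $x_{n+1}$, uniformly without replacement. At least half of $\mathcal X$ remains unused. The transitions are as follows.

- At $x_i$, an action $u\in S(x_i)$ exits with probability $1/L$ and otherwise moves to $y_{i,u}$. Every other action moves to $x_{i+1}$.
- At $y_{i,u}$, the modal action exits with probability $1/(2H)$, moves to $x_{i+1}$ with probability $L/(2H)$, and otherwise stays. Every other action stays.
- The state $x_{n+1}$ and the unused states are absorbing.

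Outside $o^\pm$, we have $Q^*\equiv-H/2$.

On the layers, define $e_0\equiv H/2$ and update by $e_{t+1}(z)=(1-\alpha)e_t(z)+\alpha\lambda v_t(X')$, where
$$v_t(o^\pm)=\pm H/2,\quad v_t(x_{n+1})=0,\quad v_t(y_{i,u})=M_0e_t(y_{i,u}),\quad v_t(x_i)=M_\theta e_t(x_i).$$
The entries of $Q_t$ at $o^+$, $o^-$, and $x_{n+1}$ never fall below $0$, $-H$, and $-H/2$, respectively. Induction on $t$ therefore gives $e_t\le Q_t-Q^*$. It suffices to bound $\mathbb Ev_T(x_1)$ from below, averaging also over the random states.

*Step 2: epochs.* For a bound on modal updates, call all modal pairs *designated* and set $q=1/(2H)$. For a bound on non-baseline updates, designate all pairs $(x,u)$ with $u\in S(x)$ and set $q=1/L$.

Let $Z$ be the number of designated pairs, and let $c(t)\le NZ$ count their updates before step $t$. Define
$$J=\lfloor\eta L/1200\rfloor,\qquad j(t)=\lfloor Jc(t)/(NZ)\rfloor,\qquad W_t=\{s<t:j(s)=j(t)\}.$$
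The interval $W_t$ contains at most $NZ/J$ designated updates. With $\chi$ from Lemma 6, put
$$D=\frac H{2L}\,\chi\Big(1+\frac{4qN}J\Big),\qquad b=\frac{\theta D}\pi,\qquad\bar a=\frac{\eta\theta HD}{144},\qquad a_i=\frac{n+1-i}{2n}\,\bar a .$$
These choices give $b\le bJ\le\bar a/4$ and $\bar a\le H/2$.

We claim that, for all $t$,
$$\mathbb E[v_t(x_i)\mid\text{states of layers }1,\dots,i-1]\ge a_i-bj(t).\tag{12}$$
This is clear for $i=n+1$. Assume it for $i+1$, fix $t$, and put $\ell=a_{i+1}-bj(t)$. Note that $\ell+b\le\bar a$.

Condition on the states of layers $1,\dots,i$. The entries $e_t(x_i,u)$ are affine in the values $v_s(x_{i+1})$. The coefficients of these values are nonnegative and determined by the samples of layer $i$. Those samples, and the selection made in Step 4, are independent of the values $v_s(x_{i+1})$. For a lower bound, we may thus replace $v_s(x_{i+1})$ by $a_{i+1}-bj(s)$.

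*Step 3: a backward particle.* Given the samples, $e_t(x_i,u)$ is the mean payoff of a particle that starts at $(x_i,u)$ and scans steps $t-1,t-2,\dots,0$. When its current pair is updated with rate $\alpha$, the particle dies with probability $\alpha(1-\lambda)$, *reads* the sample with probability $\alpha\lambda$, and otherwise keeps scanning.

Reading a transition to $y_{i,u}$ moves the particle there, with a fresh baseline action. Its payoff is:

- $0$ if it dies;
- $\pm H/2$ if it reads an exit;
- $a_{i+1}-bj(s)$ if it reads a transition to $x_{i+1}$ at step $s$;
- $H/2$ if it runs out of steps.

No sample is read twice. After averaging over the samples, each read is thus a fresh draw from $P$, and exits have mean payoff zero.

For $u\notin S(x_i)$, the particle dies with probability at most $1/H$. Otherwise its payoff is at least $\ell$. Hence
$$\mathbb Ee_t(x_i,u)\ge\ell-\bar a/H.\tag{13}$$

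For $u\in S(x_i)$, the probability of dying or exiting is at most
$$\frac1H+\frac1L+\frac{3/(2H)}{\lambda\eta L/(2H)}\le\frac8{\eta L}.$$
Let $f_u$ be the probability of reaching $x_{i+1}$ through a sample in $W_t$, which pays $\ell$. All remaining outcomes pay at least $\ell+b$. Therefore
$$\mathbb Ee_t(x_i,u)\ge\ell+b(1-f_u)-\frac{8\bar a}{\eta L}.\tag{14}$$

*Step 4: the gain from selection.* For $u\in S(x_i)$, let $z_u$ be the designated pair on its branch. This is either the modal pair at $y_{i,u}$ or $(x_i,u)$ itself. Suppose $z_u$ has $n_u$ samples in $W_t$. Let $E_s$ and $\varsigma_s$ be their exit indicators and signs, and put $N_u=\sum_sE_s$.

Apply the randomized probability integral transform to $\sum_sE_s\varsigma_s$, conditionally on the indicators. This produces a uniform variable $R_u$ on $[0,1]$ that is independent of all sample data other than these signs. Give the modal action at $x_i$ an independent uniform variable too.

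Let $u^\dagger$ be the action with the largest of these $k+1$ independent variables. The branches are independent, so for each competing action $u$,
$$\mathbb E\big[e_t(x_i,u)\mathbb 1\{u^\dagger=u\}\big]=\frac1{k+1}\mathbb E\big[e_t(x_i,u)(k+1)R_u^k\big].$$
For the modal action, the last expectation equals $\mathbb Ee_t(x_i,u)$.

For $u\in S(x_i)$, let $w_s$ be the probability, given the samples, that the particle reads the sample of $z_u$ at step $s$. The signs under consideration enter $e_t(x_i,u)$ only through $\frac H2\sum_{s\in W_t}w_sE_s\varsigma_s$, and the $w_s$ do not depend on them.

Under the weight $(k+1)R_u^k$, the sum of the $N_u$ signs has the law of a maximum of $k+1$ independent copies. The signs remain exchangeable. By Lemma 6, each has weighted mean at least $\chi(N_u)$. Thus
$$\mathbb E\big[e_t(x_i,u)(k+1)R_u^k\big]\ge\mathbb Ee_t(x_i,u)+\frac H2\sum_{s\in W_t}\mathbb E[w_sE_s\chi(N_u)].\tag{15}$$

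Represent each sample by an exit indicator, a sign, and an independent destination to be used when there is no exit. Given $E_s=1$, both $w_s$ and $\chi(N_u)$ are nonincreasing in the other exit indicators of $z_u$.

Harris's inequality [16] states that two nonincreasing functions of independent variables have nonnegative covariance. Apply it conditionally on the remaining data, and then use convexity of $\chi$. We obtain
$$\mathbb E[w_sE_s\chi(N_u)]\ge\mathbb E[w_sE_s]\,\chi(1+qn_u).$$

Moreover, $\sum_{s\in W_t}\mathbb E[w_sE_s]\ge f_u/L$. In the modal case, this is because a read exits with $1/L$ times the probability that it moves to $x_{i+1}$. In the other case, reaching $x_{i+1}$ within $W_t$ requires reading $(x_i,u)$ within $W_t$, and such a read exits with probability $1/L$.

Call $u$ *light* if $n_u\le4N/J$. For light $u$, we have shown that the last term of (15) is at least $Df_u$. For other $u$, it is nonnegative.

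*Step 5: closing the induction.* We have
$$v_t(x_i)\ge\theta e_t(x_i,u^\dagger)+(1-\theta)M_0e_t(x_i).$$
In this mixture, each $u\in S(x_i)$ has the probability appearing in the second part of (11). These probabilities sum to at most $\pi\le L/H$. Combining (11) with (13)–(15) gives
$$\mathbb Ev_t(x_i)\ge\ell-\frac{9\bar a}{\eta H}+\sum_{u\text{ light}}\Big[\frac{\pi b(1-f_u)}{2(k+1)}+\frac{\theta Df_u}{k+1}\Big]\ge\ell-\frac{\theta D}{16}+\frac{\theta D\,\#\{u\text{ light}\}}{2(k+1)}.$$

Now average over the states of layer $i$. Each is uniform on at least half of $\mathcal X$, so the average of $n_u$ over $u\in S(x_i)$ has mean at most $2N/J$. By Markov's inequality, the expected number of light actions is at least $k/2$. The conditional mean in (12) is therefore at least $\ell+\theta D/16\ge a_i-bj(t)$. This proves (12).

Taking $i=1$ and $t=T$ gives
$$\mathbb Ev_T(x_1)\ge\frac{\bar a}4\ge\frac{\eta\theta H}{C\pi}\min\Big\{1,\sqrt{\frac{J\log(1+k)}{qN}}\Big\}.\tag{16}$$
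Some fixed choice of the states attains at least this average.

In the modal case, $J/q\ge\eta\pi H^2/C$. By (11), the right side of (16) is then at least
$$c_\eta H\min\big\{\theta/\pi,\sqrt{H^2I/N}\big\}.$$
If $N\ge H^2\log|\mathcal U|$, the second entry is at most $3\theta/\pi$, which proves part 1.

For a deterministic baseline, $\pi=\theta$, so no condition on $N$ is needed. In that case $L=\kappa$ and $HI\le8\kappa\log(1+k)$. With non-baseline pairs designated, $J/q\ge\kappa^2/C$, and (16) proves the rest of part 2. ∎

## IV. Examples

Under the conditions of Section III-C, Theorems 2 and 3 determine the number of updates that the best fixed schedule needs for worst-case mean error $\varepsilon$. The constants in both examples are universal.

### A. Deterministic Baseline

This is the setting of [1]. Here $G_k=0$, so Lemma 1 gives $I\asymp\theta\log|\mathcal U|$. For $\varepsilon\le H/C$, the necessary and sufficient budgets for each baseline pair and each other pair are, respectively,
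$$N_{\rm b}\asymp\frac{H^3\big(\theta H\log|\mathcal U|+\log|\mathcal X|\big)}{\varepsilon^2},\qquad N_{\rm n}\asymp\frac{1+\theta H}{H}\,N_{\rm b}.$$
The smaller budget matters because non-baseline pairs are observed only when advice is accepted. At $\theta=1/H$, the two budgets scale as $H^3$ and $H^2$, up to $\log|\mathcal X|$. The reduction to ordinary Q-learning gives $H^4$ for every pair.

### B. Two Actions with a Randomized Baseline

Consider a repair-or-wait decision in which the HDM, left alone, takes the less usual action with probability $g\le1/2$. Lemma 1 gives $I\asymp\theta^2/(\theta+g)$. For $\varepsilon\le\sqrt H/C$, the necessary and sufficient budget per pair is
$$N\asymp\frac{H^3}{\varepsilon^2}\Big(\frac{H\theta^2}{\theta+g}+\log|\mathcal X|\Big).$$
Budgets below $H^2\log2$ are ruled out by applying Theorem 3 at that value. Randomness in the baseline thus lowers the worst-case cost of learning.

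In both examples, whenever $HI\le\log|\mathcal X|$, the rule (2) matches Lemma 5. No estimator using a fixed sampling schedule can then improve on it by more than a constant factor.

## V. Concluding Remarks

We have strengthened the convergence theorem of [1] to a finite-time bound and extended it to randomized baselines. The cost of the maximization in the update is governed by $HI$, the information that recommendations can convey to the implemented actions over one effective horizon.

The lower bound is specific to the rule (2), fixed schedules, and nonnegative initial tables. Whether a data-dependent update order can do better remains open. Its constant also deteriorates when the baseline is spread over many actions. Finally, the transient in Corollary 1 is much longer than the one known for ordinary Q-learning [7], and we have not tried to optimize it.

## References

[1] I. Faros, A. Dave, and A. A. Malikopoulos, "A Q-learning approach for adherence-aware recommendations," arXiv:2309.06519, 2023.

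[2] J. Grand-Clément and J. Pauphilet, "The best decisions are not the best advice: Making adherence-aware recommendations," arXiv:2209.01874, 2022.

[3] L. Shani, Y. Efroni, and S. Mannor, "Exploration conscious reinforcement learning revisited," in *Proc. ICML*, 2019.

[4] G. H. John, "When the best move isn't optimal: Q-learning with exploration," in *Proc. AAAI*, 1994.

[5] G. Chen, X. Li, C. Sun, and H. Wang, "Learning to make adherence-aware advice," in *Proc. ICLR*, 2024.

[6] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi, "Is Q-learning minimax optimal? A tight sample complexity analysis," *Operations Research*, vol. 72, 2024.

[7] Y. Peng, "Hitting-time bounds for asynchronous Q-learning," arXiv:2610.13901, 2026.

[8] Y. Peng, "Near-minimax-optimal rates for asynchronous TD learning with Markovian data," arXiv:2609.38880, 2026.

[9] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, vol. 91, 2013.

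[10] M. J. Wainwright, "Variance-reduced Q-learning is minimax optimal," arXiv:1906.04697, 2019.

[11] M. J. Wainwright, "Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning," arXiv:1905.06265, 2019.

[12] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[13] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Science*, vol. 18, 1972.

[14] V. S. Borkar, "Asynchronous stochastic approximations," *SIAM J. Control Optim.*, vol. 36, 1998.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
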